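# What an ROC Curve Determines in Gaussian Mixture and Dependent Dirichlet Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The receiver operating characteristic (ROC) curve is invariant under increasing transformations of the marker, and is therefore regarded as uninformative about the shapes of the marker distributions. We study this question among distribution functions that extend to entire functions of order less than three. This class contains all finite Gaussian mixtures, and almost every draw from the dependent Dirichlet process (DDP) mixture with inverse-gamma variances used in ROC regression. Within the class, any arc of the curve determines both distributions up to a common affine map, unless the curve has a convergent fractional power series at the origin, in which case uniqueness fails. For sub-Gaussian markers containing additive Gaussian noise, the exceptions are exactly the mixtures of order statistics from a common parent. Two distinct finite Gaussian mixtures are never exceptional. Almost surely, a draw from the DDP prior is not exceptional at any covariate value. For non-exceptional pairs in the class, ranks alone give consistent estimates of both densities, up to location and scale.

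**Keywords:** Dependent Dirichlet process, entire function, identifiability, order statistics, rank-based inference

## 1 Introduction

The accuracy of a continuous diagnostic marker is usually reported through its ROC curve. If $F_0$ and $F_1$ are the distribution functions of the marker among healthy and diseased subjects, the curve is
$$\mathrm{ROC}(u)=1-F_1\{F_0^{-1}(1-u)\},\qquad 0<u<1 .$$
For every increasing bijection $T$ of the real line, the pairs $(F_0,F_1)$ and $(F_0\circ T,F_1\circ T)$ have the same curve. Without a model, the healthy distribution can thus be given any continuous shape (see, e.g., Rouder et al. 2010; Gneiting and Vogel 2022).

Inácio de Carvalho et al. (2013) induce a prior on covariate-specific ROC curves by modeling each group with a single-weights DDP mixture of Gaussian distributions. Their support theorem concerns the range of the map from pairs of mixtures to ROC curves. We ask about its fibers: *which pairs of mixtures have the same ROC curves?* Since the mixtures can approximate any continuous distribution, one would expect the fibers to be very large.

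Identification is classical for the binormal model. There the curve determines the standardized mean difference and the variance ratio (Dorfman and Alf 1969), and both can be estimated from ranks (Hsieh and Turnbull 1996; Gu and Ghosal 2009). Gaussian mixtures have been fitted on the observed marker scale (Erkanli et al. 2006; Cheam and McNicholas 2016), where the question does not arise. Nonparametric identification of an unknown transformation typically relies on a continuous regressor and an independent additive error (Horowitz 1996). We know of no earlier result recovering two Gaussian mixtures from their ROC curve, even for finite mixtures.

In this work we characterize uniqueness within an infinite-dimensional class of analytic distribution functions, which contains almost every draw from the DDP prior. Within that class, the fiber through a draw consists only of affine changes of scale. The proof uses the factorization of entire functions under composition. Its tools are the analytic configuration of Weierstrass (Weyl 1964) and an inequality of Pólya (1926). The factorization is close in spirit to the common right factors of Eremenko and Rubel (1996).

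Section 2 gives the characterization, Section 3 treats the DDP mixture model, and Section 4 applies the results to rank data. Section 5 discusses limitations. All proofs are in the appendices.

## 2 The identification of the marker distributions

### 2.1 The class of distributions and its justification

A Gaussian mixture is a distribution function
$$F(y)=\int\Phi\Big(\frac{y-\mu}{\sigma}\Big)\,dG(\mu,\sigma^2),\tag{1}$$
where $G$ is a probability measure on $\mathbb R\times(0,\infty)$. Some restriction on $G$ is needed, as the following result shows. It is proved in Appendix B.

**Proposition 1.** *Let $F$ be a Gaussian mixture. Let $T$ be continuously differentiable, with $T'>0$ and $T(y)=y$ outside a bounded set. Then $F\circ T$ is a Gaussian mixture.*

We restrict the mass that $G$ places on very small variances, by requiring that
$$\log\int e^{\lambda/\sigma^2}\,dG=O(\lambda^{\kappa})\quad\text{as }\lambda\to\infty,\ \text{ for some }\kappa<3/2.\tag{2}$$
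This holds whenever the variances are bounded away from zero. It places no condition on the means.

For an entire function $f$, write $M(r,f)=\max_{|z|\le r}|f(z)|$. The order of a nonconstant $f$ is $\limsup_{r\to\infty}\log\log M(r,f)/\log r$. Let $\mathcal E$ be the class of distribution functions that extend to entire functions of order less than $3$. Its members are strictly increasing. Integrating the Gaussian density along a vertical segment gives
$$\Big|\Phi\Big(\frac{y+iv-\mu}{\sigma}\Big)\Big|\le 1+e^{v^2/\sigma^2}.\tag{3}$$
Hence every mixture satisfying (2) belongs to $\mathcal E$.

### 2.2 The main result

Two pairs are *affinely equivalent* if $\tilde F_h(a+by)=F_h(y)$ for all $y$ and $h\in\{0,1\}$, for some $a\in\mathbb R$ and $b>0$.

We call an ROC curve *exceptional* if
$$\mathrm{ROC}(u)=p(u^{1/k})\quad\text{for all small }u>0,$$
for some integer $k\ge1$ and some power series $p$ with positive radius of convergence. In particular, an exceptional curve satisfies $\mathrm{ROC}(u)\sim cu^r$ as $u\downarrow0$, with $c>0$ and $r>0$ rational. The next theorem is proved in Appendix A.

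**Theorem 1.** *Let $F_0,F_1\in\mathcal E$.*

*(a) Suppose that their ROC curve is not exceptional. Then every pair in $\mathcal E$ whose ROC curve agrees with it on a nonempty open interval is affinely equivalent to $(F_0,F_1)$.*

*(b) Suppose that the curve is exceptional. Then $F_h=\Gamma_h\circ A$, where $A$ is an entire distribution function, and $\Gamma_0,\Gamma_1$ are entire functions of order zero that map $[0,1]$ increasingly onto itself. Moreover, infinitely many inequivalent pairs in $\mathcal E$ have this curve.*

Uniqueness can therefore be read from the curve itself, near the origin.

The order bound cannot be relaxed to include $3$. Let $F_h$ have characteristic function $(1-|t|^{\gamma_h})_+$, with $\gamma_h\in(0,1)$ and $\gamma_1/\gamma_0$ irrational. Then $F_h$ has order $1$, and $1-F_h(y)\sim c_hy^{-\gamma_h}$ (Pitman 1968), so the curve is not exceptional. The distribution functions $F_h(y^3)$ have order $3$ and give the same curve.

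### 2.3 The exceptional curves

For light-tailed markers the exceptions have a probabilistic description. Let $\mathcal N$ be the class of laws of $X+\sigma Z$, where $\sigma>0$, $Z$ is standard normal and independent of $X$, and $Ee^{\lambda X^2}<\infty$ for some $\lambda>0$. The value of $\sigma$ may differ between members. We have $\mathcal N\subset\mathcal E$, and $\mathcal N$ contains every mixture (1) with compactly supported $G$.

Write $A_{j:n}$ for the distribution function of the $j$th smallest of $n$ independent draws from $A$. The next two results are proved in Appendix B.

**Theorem 2.** *For $F_0,F_1\in\mathcal N$, the following are equivalent.*

*(i) Some pair in $\mathcal N$ that is not affinely equivalent to $(F_0,F_1)$ has the same ROC curve.*

*(ii) The ROC curve is exceptional.*

*(iii) There are an integer $n\ge1$, a distribution function $A$ and probability vectors $\pi_0,\pi_1$ such that*
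$$F_h=\sum_{j=1}^n\pi_{hj}A_{j:n},\qquad h\in\{0,1\}.$$

The case $n=1$ is the useless marker. Another example is the alternative $F_1=F_0^2$ of Lehmann (1953), whose curve is $2u-u^2$. Mixtures of order statistics also appear in reliability, as signature representations (Samaniego 1985).

**Corollary 1.** *The ROC curve of two distinct finite Gaussian mixtures is not exceptional. Any arc of it therefore determines the pair among all pairs in $\mathcal E$, up to affine equivalence.*

Finite Gaussian mixtures are identified by their distribution functions (Teicher 1963). Among finite mixtures, the curve thus determines both numbers of components and all the weights. It also determines all the means and variances, up to a common change of location and scale. The binormal case is that of one component per group.

## 3 The single-weights DDP mixture model

### 3.1 The prior

For $x\in\mathcal X$, the model of Inácio de Carvalho et al. (2013) is
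$$F_h(y\mid x)=\sum_{k=1}^\infty w_{hk}\,\Phi\Big(\frac{y-m_{hk}(x)}{\sigma_{hk}}\Big),\qquad h\in\{0,1\}.\tag{4}$$
Given the hyperparameters, we assume that the two groups are independent and that, in each group:

- the weights arise from stick-breaking with independent $\mathrm{Beta}(1,\alpha_h)$ variables;
- the variances $\sigma_{hk}^2$ are i.i.d. inverse-gamma;
- the functions $m_{hk}$ are i.i.d., and $\|m_{hk}\|=\sup_x|m_{hk}(x)|$ is a sub-Gaussian random variable.

The last condition holds for Gaussian processes with continuous paths on a compact $\mathcal X$, by Fernique's theorem. It also holds for the B-splines DDP, where $m_{hk}(x)=z(x)'\beta_{hk}$ with Gaussian $\beta_{hk}\in\mathbb R^q$ and a bounded design vector $z(x)$. The hyperprior is arbitrary.

### 3.2 The results

The next theorem is proved in Appendix C.

**Theorem 3.** *Under this prior, the following statements hold with probability one.*

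*(a) For every $x\in\mathcal X$, both $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ belong to $\mathcal E$, and $\mathrm{ROC}(\cdot\mid x)$ is not exceptional. Hence Theorem 1(a) applies at every $x$.*

*(b) For every $x\in\mathcal X$, the function $\mathrm{ROC}(u\mid x)-u$ takes both signs.*

*(c) In the B-splines case, consider any two families*
$$\tilde F_h(y\mid x)=\int\Phi\Big(\frac{y-z(x)'\beta}{\sigma}\Big)\,d\tilde G_h(\beta,\sigma^2),$$
*where each $\tilde G_h$ satisfies (2) and $\int e^{\lambda\|\beta\|^2}d\tilde G_h<\infty$ for some $\lambda>0$. If they induce the same conditional ROC curves as (4), then there are $\gamma\in\mathbb R^q$ and $b>0$ such that*
$$\tilde F_h\{z(x)'\gamma+by\mid x\}=F_h(y\mid x)\quad\text{for all }y,\ x\text{ and }h.$$

The posterior is absolutely continuous with respect to the prior, so the same statements hold for posterior draws.

Draws from the B-splines DDP almost surely satisfy the conditions imposed on $\tilde G_h$. Part (c) therefore says that passing from the two density regressions to their ROC curves loses only $q+1$ numbers: a common spline trend and a common unit of measurement.

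Part (b) is a by-product of the proof. Although the prior can charge every neighborhood of a concave ROC curve, almost surely none of its curves is concave.

## 4 Application to inference from ranks

Consider independent samples of sizes $n_0,n_1\ge n$ from $F_0$ and $F_1$, with no covariates. Suppose that they are observed only after an unknown strictly increasing transformation. Let $\hat F_h$ be the empirical distribution functions of the untransformed samples. The set
$$\mathcal P_n=\{(\hat F_0(y),\hat F_1(y)):y\in\mathbb R\}$$
depends only on the ranks, so it is observed.

We fix location and scale by calling a pair *normalized* if $F_0(0)=1/2$ and $F_0(1)=3/4$. For $N\ge1$, let $\mathcal E_N$ be the set of normalized pairs in $\mathcal E$ such that
$$\log M(r,F_h)\le N+r^{3-1/N}\quad\text{for all }r>0,\ h\in\{0,1\}.$$
These sets increase with $N$ and exhaust the normalized pairs.

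Call a pair $(\tilde F_0,\tilde F_1)$ *compatible* if every point of $\mathcal P_n$ lies within $n^{-1/3}$, in the maximum norm, of some point $(\tilde F_0(y),\tilde F_1(y))$. Let $(\tilde F_{0n},\tilde F_{1n})$ be any compatible pair from the first $\mathcal E_N$ that contains one. The next theorem is proved in Appendix D.

**Theorem 4.** *Let $(F_0,F_1)$ be a normalized pair in $\mathcal E$ whose ROC curve is not exceptional. Almost surely, the estimator is defined for all large $n$, and*
$$\int|\tilde F_{hn}'(y)-F_h'(y)|\,dy\to0,\qquad h\in\{0,1\}.$$

## 5 Concluding remarks

Within $\mathcal E$, a non-exceptional ROC curve fixes the scale of the marker up to an affine map. One consequence concerns the hypothesis that a covariate has no effect on the ROC curve. If the conditional distributions lie in $\mathcal E$ and the common curve is not exceptional, this hypothesis forces a location-scale regression with the same effects in both groups.

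The results have limits.

- Identification is not stable over the whole class, because finite mixtures approximate $(F_0\circ T,F_1\circ T)$ for any increasing bijection $T$. Theorem 4 claims no rate and no uniformity, and its estimator is not intended as a practical algorithm.
- For infinite mixtures we identify the marker distributions, not the mixing measures.
- The proof of Theorem 3 uses the geometric decay of Dirichlet process weights. It does not cover priors with polynomially decaying weights.

## Appendix A. Proof of Theorem 1

An entire function is called *real* if it is real on $\mathbb R$. We use two classical facts.

**The Phragmén–Lindelöf principle.** An entire function of order less than $\pi/\theta$ that is bounded on the sides of a sector of opening $\theta\le2\pi$ is bounded in the sector. Consequently, a nonconstant entire function has order at least $1$ if it is bounded on a line, and order at least $1/2$ if it is bounded on a ray.

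**Pólya's inequality** (Pólya 1926). There is an absolute constant $c>0$ such that
$$M(r,\Gamma\circ A)\ge M\{cM(r/2,A),\Gamma\}$$
for all entire $\Gamma$ and $A$ with $A(0)=0$.

If $A$ is transcendental, then $\log M(r,A)$ is convex and superlinear in $\log r$, so $M(2r,A)/M(r,A)\to\infty$. Applying Pólya's inequality to $A-A(0)$ and $\Gamma\{\cdot+A(0)\}$ then gives
$$M\{M(r,A),\Gamma\}\le M(4r,\Gamma\circ A)\quad\text{for all large }r.\tag{5}$$

**Lemma 1.** *Let $\Gamma$ and $A$ be real entire functions. Suppose that $\Gamma\circ A$ has order less than $3$, and is bounded and strictly increasing on $\mathbb R$. Then either $A$ is affine, or else $A$ is transcendental, $\Gamma$ has order zero and $A(\mathbb R)$ is bounded.*

*Proof.* The function $A$ is injective on $\mathbb R$. Suppose first that it is a polynomial of degree $k$. Then $k$ is odd and $A(\mathbb R)=\mathbb R$. Hence $\Gamma$ is bounded on $\mathbb R$ and has order at least $1$. The order of $\Gamma\circ A$ is $k$ times that of $\Gamma$, so $k<3$, and thus $k=1$.

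Suppose next that $A$ is transcendental. For each $N$, we have $M(r,A)\ge r^N$ for large $r$. By (5), $\log M(r^N,\Gamma)\le(4r)^3$ for large $r$. Thus $\Gamma$ has order zero, and is unbounded on every ray. It is bounded on the interval $A(\mathbb R)$, which must therefore be bounded. ∎

**Lemma 2.** *Let $F=(F_0,F_1)$ be a pair in $\mathcal E$. There are a real entire function $A$, increasing on $\mathbb R$, and a pair $\Gamma=(\Gamma_0,\Gamma_1)$ of real entire functions, such that $F=\Gamma\circ A$ and the following property holds.*

*Let $U$ be a disc or $\mathbb C$, and let $\varphi:U\to\mathbb C^2$ be holomorphic. Suppose that $\varphi=F\circ T$ on a disc $V\subset U$, with $T$ holomorphic and nonconstant. Then $\varphi=\Gamma\circ B$ for a holomorphic $B:U\to\mathbb C$ that equals $A\circ T$ on $V$.*

*Proof. Step 1: the analytic configuration.* We recall the construction in Weyl (1964, §§2–3), omitting elements with poles. An *element* is an injective holomorphic germ $\gamma:(\mathbb C,0)\to\mathbb C^2$ with nonconstant first coordinate, taken up to biholomorphic change of parameter. Equivalently, it is a center together with a convergent Puiseux expansion of the second coordinate in terms of the first, with conjugate expansions identified.

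The maps $t\mapsto\gamma(t+\cdot)$ are charts, and they make the set of all elements a one-dimensional complex manifold. This manifold is Hausdorff, because two Puiseux expansions with the same center and a common branch define the same element. The map $\Gamma$ sending an element to its center $\gamma(0)$ is holomorphic.

Every holomorphic map $\varphi=(\varphi_0,\varphi_1)$ on a domain, with $\varphi_0$ nonconstant, has a canonical lift $\hat\varphi$ to this manifold. To define it near $t_0$, choose a coordinate $s$ in which
$$\varphi_0=\varphi_0(t_0)+s^k,\qquad \varphi_1=\sum_jc_js^j .$$
Let $d$ be the greatest common divisor of $k$ and of the $j\ge1$ with $c_j\ne0$. Then $\varphi=\gamma(s^d)$ for an injective germ $\gamma$, and $\hat\varphi(t_0)$ is the element of $\gamma$.

In the corresponding chart the lift is $s\mapsto s^d$, so it is holomorphic. It satisfies $\Gamma\circ\hat\varphi=\varphi$. It depends only on the Puiseux expansion, so $\widehat{\varphi\circ T}=\hat\varphi\circ T$ for nonconstant holomorphic $T$.

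Let $S$ be the connected component containing $\hat F(\mathbb C)$. For $\varphi$ as in the statement, $\hat\varphi=\hat F\circ T$ on $V$. Hence $\hat\varphi(U)\subset S$.

*Step 2: the type of $S$.* The Riemann surface $S$ is not compact, since it carries the nonconstant holomorphic function $\Gamma_0$. It is not covered by the disc, by Liouville's theorem, since $\hat F:\mathbb C\to S$ is nonconstant. By uniformization, $S$ is isomorphic to $\mathbb C$ or to $\mathbb C\setminus\{0\}$.

The map $\gamma(t)\mapsto\overline{\gamma(\bar t)}$ induces an antiholomorphic involution $\iota$ of the manifold of elements. It fixes every point of $\hat F(\mathbb R)$, and therefore preserves $S$.

Suppose that $S=\mathbb C\setminus\{0\}$. An antiholomorphic involution with a fixed point is, after a linear change of coordinate, either $w\mapsto\bar w$ or $w\mapsto1/\bar w$. Changing the sign of $w$ if necessary, we get $\hat F=e^{A}$ or $\hat F=e^{iA}$, with $A$ real entire.

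In both cases $F_0=\tilde\Gamma\circ A$, where $\tilde\Gamma$ is a nonconstant periodic real entire function. Such a function is bounded on a line, so its order is at least $1$. By Lemma 1, $A$ is affine. Thus $F_0$ has a real or a purely imaginary period.

A real period contradicts monotonicity. With an imaginary period, the Laurent expansion gives
$$F_0(y)=H_1(e^{\lambda y})+H_2(e^{-\lambda y}),$$
with $\lambda>0$ and $H_1,H_2$ entire. The growth of $F_0$ implies $\log M(r,H_j)=O\{(\log r)^3\}$. Each $H_j$ is bounded on the positive axis, because $F_0$ is bounded on $\mathbb R$. Both are therefore constant, a contradiction.

*Step 3: real coordinates.* Hence $S=\mathbb C$, and $\iota$ is the reflection in a line, which we take to be $\mathbb R$. Then $A=\hat F$ is real and injective on $\mathbb R$. After a change of sign it is increasing. The functions $\Gamma_h$ are real on the interval $A(\mathbb R)$, so they are real entire. Finally, take $B=\hat\varphi$. ∎

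**Lemma 3.** *In Lemma 2, the ROC curve is exceptional if and only if $A$ is not affine.*

*Proof.* Suppose that $A$ is not affine. By Lemma 1 we may normalize so that $A(\mathbb R)=(0,1)$. Then $\Gamma_h(1)=1$, and
$$u=1-\Gamma_0(1-t)=t^k\eta(t),$$
with $k\ge1$, $\eta$ analytic and $\eta(0)>0$. Inverting $u^{1/k}=t\,\eta(t)^{1/k}$ expresses $t$ as a convergent power series in $u^{1/k}$. The same is then true of $\mathrm{ROC}(u)=1-\Gamma_1(1-t)$.

Conversely, suppose that $A$ is affine and that the curve is exceptional. We may take $A$ to be the identity, so that $\Gamma=F$. On a small disc centered at $0$, define
$$\varphi(s)=(1-s^k,\,1-p(s)).$$
For small $s>0$, we have $\varphi=F\circ T$ with $T(s)=F_0^{-1}(1-s^k)$. The map $T$ extends holomorphically near any such $s$ at which $F_0'\{T(s)\}\neq0$.

Lemma 2 gives $\varphi=F\circ B$ on the disc. The function $B$ is real on an interval, and hence on the whole real diameter. Then $F_0\{B(0)\}=1$ with $B(0)$ real. This is impossible, since $F_0$ is strictly increasing. ∎

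**Lemma 4.** *Let $F$ be a pair in $\mathcal E$ whose ROC curve is not exceptional. Let $F^*$ be a pair of real entire functions, with $F_0^*$ of order less than $3$, bounded and strictly increasing on $\mathbb R$. If $F^*(J)\subset F(\mathbb R)$ for a nonempty open interval $J$, then $F^*=F\circ B$ for an increasing affine map $B$.*

*Proof.* By Lemma 3 we may take $A$ to be the identity and $\Gamma=F$. On $J$ we have $F^*=F\circ T$, with $T=F_0^{-1}\circ F_0^*$. Near a point of $J$ where $F_0'\circ T\ne0$, the map $T$ and this identity extend to a complex disc.

Lemma 2 gives $F^*=F\circ B$, with $B$ entire and equal to $T$ on that disc. In particular, $B$ is real. The function $F_0$ is bounded on $\mathbb R$, so it does not have order zero. Lemma 1, applied to $F_0^*=F_0\circ B$, shows that $B$ is affine. It is increasing because $T$ is. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 4.

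For (b), Lemmas 1–3 give the factorization, with $A$ transcendental and normalized so that $A(\mathbb R)=(0,1)$. For $s>0$, put
$$B_s(y)=\{A(y)+A(y-s)\}/2 .$$
The distribution functions $\Gamma_0\circ B_s$ and $\Gamma_1\circ B_s$ have the given ROC curve. They belong to $\mathcal E$ because, by (5),
$$M(r,\Gamma_h\circ B_s)\le M\{M(r+s,A),\Gamma_h\}\le M(4r+4s,F_h)$$
for large $r$. The ratio
$$\frac{B_s^{-1}(0.6)-B_s^{-1}(0.4)}{B_s^{-1}(0.4)-B_s^{-1}(0.2)}$$
takes the same value for affinely equivalent pairs, and it tends to infinity with $s$. Hence infinitely many of these pairs are inequivalent. ∎

## Appendix B. Proofs of the remaining results of Section 2

*Proof of Theorem 2.* Theorem 1(a) gives (i)⇒(ii).

(ii)⇒(iii). Take the factorization in Theorem 1(b). The zeros of $\Gamma_0$ at $0$ and of $1-\Gamma_0$ at $1$ have finite multiplicity, and $F_0$ has sub-Gaussian tails. Hence the entire function $D=A(1-A)$ satisfies
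$$0<D(y)\le Ce^{-cy^2},\qquad y\in\mathbb R,$$
for some $c,C>0$.

Suppose that $\log M(r,A)=o(r^2)$. Then $D(z)e^{cz^2}$ has order at most $2$ and is bounded on $\mathbb R$. It tends to zero along the rays with arguments $\pm\pi/3$ and $\pm2\pi/3$, on which $\operatorname{Re}z^2=-|z|^2/2$. By the Phragmén–Lindelöf principle in the six resulting sectors, it is bounded, and hence identically zero. This contradicts $D>0$.

There are therefore $\delta>0$ and $r_j\to\infty$ with $R_j:=M(r_j,A)\ge e^{\delta r_j^2}$. By (3), $\log M(r,F_h)=O(r^2)$. Inequality (5) now yields
$$\log M(R_j,\Gamma_h)=O(r_j^2)=O(\log R_j).$$
By Cauchy's estimates, $\Gamma_0$ and $\Gamma_1$ are polynomials.

The densities $F_h'=(\Gamma_h'\circ A)A'$ are positive, so $\Gamma_h'>0$ on $(0,1)$. Bernstein's theorem states that a polynomial positive on $[0,1]$ has nonnegative coefficients in the Bernstein basis of every sufficiently large degree (see Powers and Reznick 2000). Apply it after removing the powers of $t$ and $1-t$ that divide $\Gamma_h'$.

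For a common $n$, it follows that each $\Gamma_h'$ is a nonnegative combination of the $\mathrm{Beta}(j,n-j+1)$ densities, $1\le j\le n$. The coefficients sum to $\Gamma_h(1)-\Gamma_h(0)=1$. Since $A_{j:n}$ is the $\mathrm{Beta}(j,n-j+1)$ distribution function composed with $A$, we obtain (iii).

(iii)⇒(i). Write $F_h=\Gamma_h\circ A$, where $\Gamma_h$ is the corresponding mixture of beta distribution functions. Choose $B\in\mathcal N$ that is not an affine image of $A$. The pair $(\Gamma_0\circ B,\Gamma_1\circ B)$ has the same ROC curve as $(F_0,F_1)$, and is not equivalent to it.

To see that this pair lies in $\mathcal N$, let $X_i+\sigma Z_i$, $1\le i\le n$, be independent draws from $B$. Their $j$th order statistic is
$$\{X_i+\sigma(Z_i-\bar Z)\}_{j:n}+\sigma\bar Z .$$
The first term is sub-Gaussian. The second is $N(0,\sigma^2/n)$ and is independent of the first. Mixing over $j$ preserves this form. ∎

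*Proof of Corollary 1.* Suppose that the curve is exceptional, and let $c$ be the coefficient of $u$ in its expansion.

If $\mathrm{ROC}(u)=cu$ near $0$, then $1-F_1=c(1-F_0)$ everywhere, by analyticity. This forces $c=1$ and $F_0=F_1$, which is excluded. Hence $\mathrm{ROC}(u)-cu\sim c'u^r$, with $c'\ne0$ and $r\ne1$. Equivalently,
$$\{1-F_1(y)\}-c\{1-F_0(y)\}\sim c'\{1-F_0(y)\}^r,\qquad y\to\infty .$$

A nonzero finite linear combination of distinct Gaussian tails is asymptotic to its term with the largest variance, with ties broken by the largest mean. It is thus asymptotic to a nonzero multiple of $y^{-1}e^{-Q(y)}$, with $Q$ a quadratic polynomial.

Applying this to both sides and taking logarithms of absolute values, we find that $(r-1)\log y$ plus a polynomial has a finite limit. This is impossible. ∎

*Proof of Proposition 1.* Every Gaussian mixture has a density bounded below by $ce^{-Cy^2}$, for some $c,C>0$. This density is lower semicontinuous, by Fatou's lemma. The density $f$ of $F\circ T$ has the same two properties.

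Consider any integrable $f$ with these properties. By lower semicontinuity, there is a continuous, compactly supported $f_*$ with $0\le f_*\le f$ and $\int f_*\ge\frac34\int f$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. As $\sigma\downarrow0$,
$$\sup_y\,e^{Cy^2}\,|(f_**\phi_\sigma)(y)-f_*(y)|\to0 .$$
Within distance $1$ of the support of $f_*$, this follows from uniform continuity. At distance $d\ge1$ from the support, it follows from the bound $f_**\phi_\sigma\le\phi_\sigma(d)\int f_*$.

For small $\sigma$, the function $g=(f_**\phi_\sigma)/3$ therefore satisfies $g\le f/2$ and $\int g\ge\frac14\int f$. It is a positive mixture of Gaussian densities. The remainder $f-g$ is again lower semicontinuous and has a Gaussian lower bound.

We may therefore iterate. The mass remaining after $j$ steps is at most $(3/4)^j\int f$. Summing the extracted mixtures represents $f$ almost everywhere. ∎

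## Appendix C. Proof of Theorem 3

We condition on the hyperparameters, and drop $h$ when treating a single group. The precision $\sigma_k^{-2}$ is gamma distributed, with shape $s$ say. It has an exponential upper tail, and $\Pr(\sigma_k^{-2}\le t)\sim c_0t^s$ as $t\downarrow0$, for some $c_0>0$. By the strong law and the Borel–Cantelli lemmas, almost surely,
$$\frac{-\log w_k}{k}\to\frac1\alpha,\quad \sigma_k^{-2}=O(\log k),\quad \sigma_k^2=O(k^{2/s}),\quad \|m_k\|=O(\sqrt{\log k}),\quad \sup_k\sigma_k=\infty.\tag{6}$$
Constants below may depend on the draw.

*Step 1: membership in $\mathcal E$.* By (6),
$$\sum_kw_ke^{\lambda/\sigma_k^2}\le C\sum_ke^{-ck}(k+1)^{C\lambda}=e^{O(\lambda\log\lambda)}.$$
Thus (2) holds at every $x$.

*Step 2: the tails do not depend on $x$ to first order.* Tails of Dirichlet processes were studied by Doss and Sellke (1982). Here a direct estimate for the mixture suffices. Put
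$$E_k(y)=\frac k\alpha+\frac{y^2}{2\sigma_k^2},\qquad\Lambda(y)=\min_kE_k(y).$$
By (6), $\Lambda(y)=o(y^2)$, and $\Lambda(y)\ge cy^{\delta}$ for some $\delta>0$ and all large $y$. We claim that, for every $x$,
$$-\log\{1-F(y\mid x)\}\sim\Lambda(y),\qquad-\log F(-y\mid x)\sim\Lambda(y),\qquad y\to\infty.\tag{7}$$

The terms of (4) with $k>y^2$ have total weight $O(e^{-cy^2})$. For $k\le y^2$, we have $\|m_k\|=o(y)$ uniformly in $k$.

Fix $\eta\in(0,1)$. By (6) and the Gaussian tail bounds, for large $y$, each term with $k\le y^2$ contributes to either tail an amount between $C^{-1}e^{-(1+\eta)E_k(y)}$ and $Ce^{-(1-\eta)E_k(y)}$. The minimum defining $\Lambda(y)$ is attained at some $k\le y^2$. Each tail therefore lies between
$$C^{-1}e^{-(1+\eta)\Lambda(y)}\qquad\text{and}\qquad Cy^2e^{-(1-\eta)\Lambda(y)}+Ce^{-cy^2}.$$
This proves (7).

*Step 3: almost surely, $\Lambda_1/\Lambda_0$ has no limit in $(0,\infty)$.* Since $\Lambda(y)=o(y^2)$, deleting finitely many indices does not change $\Lambda(y)$ for large $y$. By Kolmogorov's zero-one law, the upper and lower limits of $\Lambda_1/\Lambda_0$ are almost surely constant.

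Let $\ell=y^{2s/(s+1)}$. For $\xi>0$,
$$\Pr\{\Lambda(y)>\xi\ell\}=\prod_{k\le\alpha\xi\ell}\Big[1-\Pr\Big\{\sigma_k^{-2}\le\frac{2(\xi\ell-k/\alpha)}{y^2}\Big\}\Big]\longrightarrow\exp\Big(-\frac{2^sc_0\,\alpha\,\xi^{s+1}}{s+1}\Big).$$
The two groups are independent. Hence $\log(\Lambda_1/\Lambda_0)$, after a deterministic centering, converges in law to a nondegenerate limit. It therefore cannot converge to a finite constant.

*Step 4: parts (a) and (b).* Suppose that $\mathrm{ROC}(\cdot\mid x)$ is exceptional for some $x$. Then $\log\mathrm{ROC}(u\mid x)/\log u$ has a limit in $(0,\infty)$ as $u\downarrow0$. By (7), so does $\Lambda_1/\Lambda_0$, contradicting Step 3. This proves (a).

Suppose next that $F_1(\cdot\mid x)\le F_0(\cdot\mid x)$ for some $x$. The right tails give $\limsup\Lambda_1/\Lambda_0\le1$, and the left tails give $\liminf\Lambda_1/\Lambda_0\ge1$. This again contradicts Step 3. The reverse ordering is excluded in the same way, which proves (b).

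*Step 5: part (c).* By (a), there are $a(x)$ and $b(x)>0$ such that
$$\tilde F_h\{a(x)+b(x)y\mid x\}=F_h(y\mid x).$$
Keep the draw fixed, and let $G_0$ be its healthy mixing measure. Take $(\beta,\sigma^2)\sim G_0$, $(\tilde\beta,\tilde\sigma^2)\sim\tilde G_0$, and an independent standard normal $Z$. Then
$$z(x)'\tilde\beta+\tilde\sigma Z\ \overset d=\ a(x)+b(x)\{z(x)'\beta+\sigma Z\}.\tag{8}$$

Write $\|\cdot\|_n$ for the $L^n$ norm. For small $\lambda$, the integral $\int e^{\lambda\|\beta\|^2}dG_0$ has finite prior mean, and so it is almost surely finite. Hence $\|z(x)'\beta\|_n$ and $\|z(x)'\tilde\beta\|_n$ are both $O(\sqrt n)$.

By (6), $\|\sigma\|_n$ is finite for every $n$ and tends to infinity. Thus $\|\sigma Z\|_n/\sqrt n\to\infty$. Taking norms in (8) gives
$$b(x)=\lim_{n\to\infty}\frac{\|\tilde\sigma Z\|_n}{\|\sigma Z\|_n},$$
which is a constant $b$ not depending on $x$. Taking means in (8) gives $a(x)=z(x)'(E\tilde\beta-bE\beta)$. ∎

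## Appendix D. Proof of Theorem 4

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\sup_y|\hat F_h(y)-F_h(y)|<n^{-1/3}$ for both groups and all large $n$. On this event the true pair $F$ is eventually compatible. If $F\in\mathcal E_{N_0}$, the estimator $\tilde F_n$ therefore exists and lies in $\mathcal E_{N_0}$ for all large $n$.

By Montel's theorem, every subsequence has a further subsequence converging locally uniformly on $\mathbb C$ to a pair $F^*$. Its coordinates are real entire functions of order less than $3$, bounded and nondecreasing on $\mathbb R$. Also $F_0^*(0)=1/2$ and $F_0^*(1)=3/4$. Thus $F_0^*$ is nonconstant, and hence strictly increasing.

Fix $y\in(0,1)$. By compatibility, there are $y_n$ with $\|\tilde F_n(y_n)-F(y)\|\le2n^{-1/3}$. Since $F_0(y)\in(1/2,3/4)$, the normalization forces $y_n\in(0,1)$ for large $n$. Passing to the limit gives $F(y)=F^*(y^*)$, where $y^*=(F_0^*)^{-1}\{F_0(y)\}$.

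As $y$ ranges over $(0,1)$, so does $y^*$. Lemma 4 shows that $F^*=F\circ B$ with $B$ affine, and the normalization makes $B$ the identity.

The whole sequence therefore converges to $F$ locally uniformly on $\mathbb C$. The densities converge pointwise, and Scheffé's lemma completes the proof. ∎
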